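\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ceps}{c_{\epsilon}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Remark}[lemma]{Remark}

\begin{document}
\title{Group Testing with regular sparse-graph codes:\\ a proof without density evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the regular-SAFFRON scheme of Vem, Janakiraman and Narayanan for finding $K$ defective items among $N$ by non-adaptive group tests. Their main theorem says that, when $K=o(N^{1-1/p})$, the scheme identifies a $(1-\epsilon)$ fraction of the defectives with high probability from $2p\ceps K\log_2\frac{\ell N}{\ceps K}$ tests in time $\mc{O}(K\log\frac NK)$, for explicit constants $\ell$ and $\ceps$. We give a short, self-contained proof for the same ensemble, decoder and constants. The known proof relies on density evolution, tree-like neighborhoods and martingale concentration. We replace all three by one gambler's-ruin estimate followed by Markov's inequality, and we retain the exponentially small failure probability of the peeling stage.
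\end{abstract}

\section{Introduction}
In Group Testing (GT) one must locate $K$ defective items in a population of $N$, using tests that each report whether a chosen pool contains a defective. The problem goes back to Dorfman \cite{dorfman}, and \cite{ajs} surveys its theory and applications. One may ask for the whole defective set with certainty, for the whole set with high probability (w.h.p.), or for a $(1-\epsilon)$ fraction of it w.h.p. This paper concerns the last, approximate, version.

For that version Lee, Pedarsani and Ramchandran \cite{saffron} introduced SAFFRON, which needs $\mc{O}(K\log N)$ tests and decoding time. It groups the items into bins, decodes the bins that hold one defective, and then works iteratively through bins that hold two. Vem, Janakiraman and Narayanan \cite{vjn} gave all bins the same size, which lowers the number of tests per bin to $\mc{O}(\log\frac NK)$. Their main result is \cite[Thm.~14]{vjn}.

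The proof of that theorem follows the standard route of coding theory \cite{ru}, which has four parts. One finds the degree distribution of the graph restricted to the defectives, studies the convergence of a density evolution (DE) recursion, justifies the recursion by showing that neighborhoods of any fixed depth are typically trees, and proves concentration around the mean. The first part is carried out in \cite{vjn}, and the others are imported from \cite{saffron,ru}. We know of no other proof.

The closest elementary argument is the analysis of singleton-only SAFFRON, see \cite{saffron} and \cite[Sec.~5.4]{ajs}. It ignores bins with two defectives and therefore cannot reach the constants of the theorem. For the parameters at which \cite{vjn} misses a fraction $10^{-3}$ of the defectives, singletons alone miss about $(1-e^{-7/6.13})^7\approx0.068$. Later schemes based on binary splitting \cite{cn,ps,wgg} achieve even exact recovery with $\mc{O}(K\log N)$ tests and time, but they use different test designs and give no information about this ensemble.

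\subsection*{Our Contributions}
We prove \cite[Thm.~14]{vjn} from first principles, without following the iterations of the decoder. We fix $s$ defectives and search outward from them for a bin with a single defective. The decoder can miss all $s$ items only if this search runs out of edges to follow, and a one-step inequality shows that this has probability at most $2\theta^{\ell s}$, for a constant $\theta$ with $\theta^\ell<\epsilon$. The bound holds for $s$ proportional to $K$, so Markov's inequality turns it directly into an exponential tail bound. The explored graph need not be a tree, and no concentration theorem is invoked.

The tools are classical. Exploration processes are due to Martin-L\"of \cite{ml} and Karp \cite{karp}. Nachmias and Peres \cite{np} use them on random regular graphs, along with the exponential potential of the gambler's-ruin problem. Bounding a tail through the probability that $s$ given events all occur is the method of \cite{sss,ik,ll}. Our treatment of false positives adapts \cite[Lem.~3.1]{saffron} from independent labels to permutations. What we add is the combination of these tools into a direct analysis of the peeling stage. The total-recovery and noisy variants in \cite{vjn} are not treated here.

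\section{Problem Statement}
A fixed, unknown vector $\mbf{x}\in\{0,1\}^N$ of weight $K$ marks the defective items. The rows of a random matrix $\mbf{A}\in\{0,1\}^{m\times N}$ specify $m$ pools, and test $i$ returns
\[
y_i=\bigvee_{j=1}^N (A_{ij}\wedge x_j).
\]
From these outcomes the decoder \emph{declares} some items to be defective. A defective item that is never declared is \emph{missed}. We want no false declarations and at most $\epsilon K$ missed items, with probability tending to $1$.

All limits are taken as $K\to\infty$ and $N/K\to\infty$, with $\epsilon\in(0,1)$, $\ceps>0$ and the integers $\ell,p\ge2$ fixed. As in \cite{saffron,vjn}, the decoder can look up the stored design, whose construction is not counted in the decoding time.

\section{Review: Regular SAFFRON}
The scheme has $M$ bins of size $r$, where
\[
M=\ceps K,\qquad r=\frac{N\ell}{M}=\frac{\lambda N}{K},\qquad \lambda=\frac{\ell}{\ceps}.
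\]
The ensemble requires $M$ and $r$ to be integers. Rounding that changes $M$ by a factor $1+o(1)$ does not affect the proofs.

\begin{definition}[Graph ensemble $\mc{G}_{\ell,r}(N,M)$]
Every item has $\ell$ \emph{sockets}, and every bin has $r$ \emph{slots} labeled $0,\dots,r-1$. Sockets are matched to slots by a uniformly random bijection. The sockets of defective items, and the slots matched to them, are called defective.
\end{definition}

\begin{definition}[Signature ensemble $\mbf{U}_{r,p}$]
Let $L=\lceil\log_2r\rceil$ and let $\mbf{b}_a\in\{0,1\}^L$ be the binary expansion of $a$. Let $\pi^0$ be the identity on the labels, and let $\pi^1,\dots,\pi^{p-1}$ be uniform permutations of the labels, independent of each other and of the graph. The signature $\mbf{u}_a$ of label $a$ consists of $p$ \emph{sections}
\[
\bigl(\mbf{b}_{\pi^k(a)},\,\overline{\mbf{b}}_{\pi^k(a)}\bigr),\qquad k=0,\dots,p-1,
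\]
where the bar denotes the bitwise complement.
\end{definition}

Each bin has $2pL$ tests, and the item in its slot $a$ joins those marked by $\mbf{u}_a$. An item that occupies several slots of a bin does so for each of them. Thus $m=2pML$, and a bin whose defective slots have label set $D$ outputs
\[
\mbf{z}=\bigvee_{a\in D}\mbf{u}_a .
\]
The bin is a \emph{singleton} if $|D|=1$ and a \emph{double-ton} if $|D|=2$.

\subsection*{Decoding}
The decoder of \cite{saffron,vjn} uses two rules.

\emph{Singleton rule.} Section $0$ of $\mbf{z}$ has weight $L$ exactly when $|D|=1$, since two distinct labels differ in some bit. In that case, read the label from this section and declare the item in that slot.

\emph{Double-ton rule at slot $a$.} A word $\mbf{w}$ can be read from a known word $\mbf{v}$ and the pair
\begin{equation}\label{eq:read}
(\mbf{v}\vee\mbf{w},\ \overline{\mbf{v}}\vee\overline{\mbf{w}}),
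\end{equation}
because the first half shows $w_i$ when $v_i=0$ and the second shows $\overline{w}_i$ when $v_i=1$. Read section $0$ of $\mbf{z}$ in this way with $\mbf{v}=\mbf{b}_a$. If the result is the expansion of a label $a'$ and $\mbf{z}=\mbf{u}_a\vee\mbf{u}_{a'}$, declare the item in slot $a'$.

The decoder first applies the singleton rule to all bins. In the \emph{peeling} stage it then processes each declared item once, including those declared along the way, by applying the double-ton rule at its $\ell$ slots. When $D=\{a,a'\}$, the rule at $a$ declares the item in $a'$. Hence, for every graph and all signatures:
\begin{itemize}
\item[($*$)] A missed item lies in no singleton, and any defective item that shares a double-ton with it is also missed.
\end{itemize}

\section{Proposed Analysis}
Write
\[
\rho_1=e^{-\lambda},\qquad \rho_2=\lambda e^{-\lambda},\qquad \rho_+=1-\rho_1-\rho_2 .
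\]
The proof needs just one property of the constants.

\begin{definition}[Admissible constants]
The pair $(\ell,\ceps)$ is \emph{admissible} for $\epsilon$ if some $\theta\in(0,1)$ satisfies
\begin{equation}\label{eq:adm}
\rho_++\rho_2\theta^{\ell-1}<\theta\qquad\text{and}\qquad\theta^\ell<\epsilon .
\end{equation}
\end{definition}

We first bound false declarations, then bound misses, and finally check that the constants of \cite{vjn} are admissible.

\begin{lemma}[False declarations]\label{lem:false}
The probability that a non-defective item is declared is $\mc{O}(K/r^{p-1})$.
\end{lemma}
\begin{proof}
Any $j$ given slots are all defective with probability at most $(K/N)^j$. So the probability that some bin has $|D|>r/2$ is at most $M2^r(\lambda/r)^{r/2}=\mc{O}(K/r^{p-1})$. Fix a graph with no such bin.

The singleton rule never errs, so the first false declaration must come from the double-ton rule at one of the $K\ell$ defective slots. Fix such a slot $a$. Its candidate $a'$ is read from section $0$ and does not depend on the random permutations. An error requires $a'$ to be a label outside $D$. Condition on the restrictions of all $\pi^k$ to $D$, which determine $\mbf{z}$ and $\mbf{u}_a$. By \eqref{eq:read}, the equation $\mbf{z}=\mbf{u}_a\vee\mbf{u}_{a'}$ allows at most one value for each of $\pi^1(a'),\dots,\pi^{p-1}(a')$. These are independent, and each is uniform on $r-|D|\ge r/2$ values. A union bound over the slots gives $K\ell(2/r)^{p-1}$.
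\end{proof}

\begin{lemma}[Missing a given set]\label{lem:miss}
Let $\theta$ satisfy \eqref{eq:adm}. There is a constant $\gamma>0$ such that, for all large $K$ and every fixed set $S$ of $s\le\gamma K$ defective items,
\[
\Pr(\text{all items of $S$ are missed})\le2\theta^{\ell s}.
\]
\end{lemma}
\begin{proof}
\emph{The search.} We expose the matching gradually, keeping a list of \emph{active} sockets. At the start these are the $\ell s$ sockets of $S$. A socket leaves the list as soon as it is exposed.

In one step, expose the slot of the first active socket. If its bin was opened earlier, the step ends. Otherwise \emph{open} the bin and \emph{scan} it: expose its other $r-1$ slots in order, stopping if two defective ones are found among them. If the scan finds none, the bin is a singleton, and the search \emph{wins} and stops. If it finds exactly one, the bin is a double-ton, and the unexposed sockets of the item found become active. The search \emph{loses} if it runs out of active sockets without winning.

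If all of $S$ is missed, then by ($*$) every active socket belongs to a missed item, and the search loses. So it suffices to bound the probability of losing.

\emph{One step.} Let $\delta>0$ be a small constant, $t=\lceil\delta K\rceil$ and $s\le t$. Take $K$ so large that $1/K,1/r\le\delta$. Implied constants below depend only on $\ell,\ceps,\theta$. Consider one of the first $t$ steps, conditioned on all earlier ones. The unexposed part of the matching is still uniform.

Call a defective item \emph{old} if it is in $S$ or was found by an earlier scan. In $t$ steps at most $t$ bins are opened, at most $3t$ defective sockets are exposed, and at most $3t$ items are old. The step therefore lands in an opened bin with probability at most $t/(M-t)=\mc{O}(\delta)$. Each scanned slot, given everything exposed before it, is defective with probability
\[
\frac{K\ell-\mc{O}(t)}{(M-\mc{O}(t))\,r}=\frac{\lambda+\mc{O}(\delta)}{r},
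\]
and holds an old item with probability $\mc{O}(\delta)/r$. For $i=0,1$, a scan thus finds exactly $i$ defective slots with probability
\[
\binom{r-1}{i}\Bigl(\tfrac{\lambda+\mc{O}(\delta)}{r}\Bigr)^{i}\Bigl(1-\tfrac{\lambda+\mc{O}(\delta)}{r}\Bigr)^{r-1-i},
\]
which is $\rho_{i+1}+\mc{O}(\delta)$. It finds two with the remaining probability $\rho_++\mc{O}(\delta)$.

Let $\Delta$ be the change in the number of active sockets, and let $I$ be the indicator that the step does not win. Always $\Delta\ge-3$. Except with probability $\mc{O}(\delta)$, the step opens a new bin and its scan finds no old item. Then $\Delta=\ell-2$ if the scan finds one defective slot, and $\Delta=-1$ if it finds two. By \eqref{eq:adm}, we can fix $\delta$ so small that
\begin{equation}\label{eq:step}
\begin{aligned}
\E[I\theta^{\Delta}]&\le\rho_2\theta^{\ell-2}+\rho_+\theta^{-1}+\mc{O}(\delta)\le1,\\
\E[I]&\le\beta:=1-\rho_1/2 .
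\end{aligned}
\end{equation}

\emph{Ruin.} Suppose that after $j\le t$ steps the search has not won and has $n$ active sockets. We claim that, whatever the history, it loses with conditional probability at most
\[
\theta^{n}+\beta^{t-j}.
\]
This is trivial if $n=0$ or $j=t$. Otherwise, downward induction on $j$ and \eqref{eq:step} bound the probability by
\[
\E\bigl[I\,(\theta^{n+\Delta}+\beta^{t-j-1})\bigr]\le\theta^n+\beta^{t-j},
\]
as claimed. At $j=0$ we get at most $\theta^{\ell s}+\beta^{\delta K}$. The lemma follows on choosing $\gamma\in(0,\delta]$ with $\theta^{\ell\gamma}\ge\beta^{\delta}$.
\end{proof}

In \cite{saffron,vjn} the constants are chosen by optimizing over the pairs $(\ell,\ceps)$ for which the recursion
\begin{equation}\label{eq:de}
q_0=1,\qquad q_{j+1}=(\rho_++\rho_2q_j)^{\ell-1}
\end{equation}
has limit at most $\epsilon$. Their numerical values appear in Table~\ref{tab}. We mention \eqref{eq:de} only to confirm that all such pairs are covered.

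\begin{table}[t]
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\epsilon$ & $10^{-3}$ & $10^{-4}$ & $10^{-5}$ & $10^{-6}$ & $10^{-7}$ & $10^{-8}$ & $10^{-9}$\\ \hline
$\ceps$ & 6.13 & 7.88 & 9.63 & 11.36 & 13.10 & 14.84 & 16.57\\ \hline
$\ell$ & 7 & 9 & 10 & 12 & 14 & 15 & 17\\ \hline
$\theta$ & $1/3$ & $1/3$ & 0.3 & 0.3 & 0.3 & 0.28 & 0.28\\ \hline
\end{tabular}
\vspace{1ex}
\caption{The constants of \cite{saffron,vjn}, with values of $\theta$ satisfying \eqref{eq:adm}}
\label{tab}
\end{table}

\begin{lemma}[Constants]\label{lem:const}
The pairs in Table~\ref{tab} are admissible, and every $\epsilon$ has an admissible pair. So is every pair for which \eqref{eq:de} has limit at most $\epsilon$.
\end{lemma}
\begin{proof}
In the columns with $\theta=1/3$, $0.3$, $0.28$ we have $\lambda<1.15$, $1.07$, $1.03$, respectively. Since $\rho_+=1-(1+\lambda)e^{-\lambda}$ increases with $\lambda$, this gives $\rho_+<0.320$, $0.291$, $0.276$. Also $\rho_2\theta^{\ell-1}\le3^{-6}<0.002$, so the first inequality in \eqref{eq:adm} holds. The second follows from $3^7>10^3$, $3^9>10^4$, $0.3^2<0.1$ and $0.28<10^{-0.55}$. For arbitrary $\epsilon$, the same bounds apply to $\theta=0.28$ and any $\ceps=\ell\ge7$ with $0.28^\ell<\epsilon$.

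If \eqref{eq:de} has limit $q\le\epsilon$, put $\theta_0=\rho_++\rho_2q\in(0,1)$. Then $\theta_0^{\ell-1}=q$, so $\theta_0^\ell<\epsilon$. The convex function $\rho_++\rho_2\theta^{\ell-1}-\theta$ is zero at $\theta_0$ and negative at $1$, hence negative in between. Any $\theta$ slightly above $\theta_0$ satisfies \eqref{eq:adm}.
\end{proof}

By Lemma~\ref{lem:const}, the following statement contains \cite[Thm.~14]{vjn}.

\begin{theorem}\label{thm:main}
Let $K\to\infty$ with $K=o(N^{1-1/p})$, and let $(\ell,\ceps)$ be admissible for $\epsilon$. Draw the testing matrix from $\mc{G}_{\ell,r}(N,\ceps K)\times\mbf{U}_{r,p}$ with $r=\frac{\ell N}{\ceps K}$, so that it has
\[
m=2p\,\ceps K\Bigl\lceil\log_2\frac{\ell N}{\ceps K}\Bigr\rceil
\]
tests. With probability at least
\[
1-\mc{O}\bigl(K^p/N^{p-1}\bigr)-e^{-\Omega(K)}=1-o(1),
\]
the decoder declares at least $(1-\epsilon)K$ defective items and no other item. The decoding time is $\mc{O}(K\log\frac NK)$.
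\end{theorem}
\begin{proof}
Let $X$ be the number of missed items. Decrease $\gamma$ in Lemma~\ref{lem:miss} so that $\theta^\ell<\epsilon-\gamma$, and put $s=\lfloor\gamma K\rfloor$. Summing the lemma over all $S$ of size $s$ gives $\E\binom Xs\le2\binom Ks\theta^{\ell s}$. If $X>\epsilon K$, then $\binom Xs\ge\binom Ks(\epsilon-\gamma)^s$. By Markov's inequality,
\[
\Pr(X>\epsilon K)\le2\Bigl(\frac{\theta^\ell}{\epsilon-\gamma}\Bigr)^{s}=e^{-\Omega(K)}.
\]
By Lemma~\ref{lem:false}, a false declaration has probability $\mc{O}(K/r^{p-1})=\mc{O}(K^p/N^{p-1})$.

Without false declarations, the decoder applies the singleton rule $M$ times and the double-ton rule at most $K\ell$ times. Aborting if $K+1$ items are declared enforces this count on every run and affects no successful run. Each application handles $\mc{O}(L)$ test outcomes and $\mc{O}(1)$ indices of $\mc{O}(\log N)$ bits. Its cost is $\mc{O}(\log\frac NK)$, because $N/K\ge N^{1/p}$ for large $K$.
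\end{proof}

\begin{Remark}
Condition \eqref{eq:adm} is weaker than the criterion \eqref{eq:de}, since it uses all $\ell$ edges of an item where \eqref{eq:de} uses $\ell-1$. For $\epsilon=10^{-3}$ and $\ell=7$, for instance, $\ceps=5.5$ can replace $6.13$. Indeed $\rho_+<0.364$ in that case, and $\theta=0.37$ has $\theta^6<0.003$ and $\theta^7<10^{-3}$.
\end{Remark}

\section{Conclusion}
We gave an elementary proof of the approximate recovery theorem for regular SAFFRON, with the original number of tests, range of $K$ and decoding time. The bound on missed items uses only the closure property ($*$) of the decoder. The one-step estimate \eqref{eq:step} then yields both the constants and the exponential tail, which previously required separate arguments.

\end{document}
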